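\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\balpha}{{\boldsymbol\alpha}}
\newcommand{\cn}{\mathcal N}
\newcommand{\CC}{\mathcal C}
\newcommand{\FF}{\mathcal F}
\newcommand{\II}{\mathcal I}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\def\pf{\noindent\textsl{Proof}:\ }
\def\epf{\quad$\blacksquare$\medskip}

\begin{document}

\title{\bf Maximum Smoothed Likelihood Component Density Estimation
with Fewer Mixtures than Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mixture model with known mixing proportions, the $M$ component densities
are usually estimated under the assumption that the proportion vectors span
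$\RR^M$. We develop the theory of the maximum smoothed likelihood estimator
without this assumption. With a bounded, compactly supported kernel and a common
bandwidth such that $h\to0$ and $nh^d\to\infty$, the estimator converges in $L_1$
to the identified set, for every law of the proportions and all densities on
$\RR^d$. If the densities have $\beta$-H\"older square roots, $\beta\le1$, and
supports of bounded measure, a suitable bandwidth gives the rate
$n^{-\beta/(2\beta+d)}$ of labelled data. We characterize when the identified set
is a single point. For the class in which at most $s$ densities are positive at
any point, $2s$ suitably chosen proportion vectors suffice for every $M>2s$, and
$2s-1$ never do, whereas linear estimators need $M$. For the smooth densities in
this class and $Cs^3\log M\le m\le M$, we determine up to constants the minimax
Hellinger risk over all estimators and all designs with $m$ proportion vectors.
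Compared with labelled data, the sample size is inflated by the factor
$\log M/\log(m/\log M)$, and maximum smoothed likelihood attains this risk.
\end{abstract}

\noindent{\bf Running title:} MSL Estimation with Fewer Mixtures than Components.

\section{Introduction}

We study independent and identically distributed pairs $\{X_i,\balpha_i\}$,
$i=1,\ldots,n$. The measurement $X_i\in\RR^d$ is taken on a member of one of $M$
subpopulations, whose probability density functions (pdfs) are $f_1,\ldots,f_M$.
The membership is not recorded, but the vector
$\balpha_i=(\alpha_{i,1},\ldots,\alpha_{i,M})^\tau$ of membership probabilities
is. Thus
\begin{equation}
X_i\mid\balpha_i\ \sim\ \sum_{j=1}^M\alpha_{i,j}f_j(x).\label{model}
\end{equation}
The aim is to estimate $f=(f_1,\ldots,f_M)^\tau$ nonparametrically. We call the
law $\gamma$ of $\balpha_i$ the \emph{design}, each of its support points a
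\emph{mixture}, and the dimension of their linear span the \emph{rank}.

Data of this form arise in kin-cohort studies, in quantitative trait locus
mapping and in gene expression studies; see Ma and Wang (2012), Maiboroda and
Sugakova (2012), and Qin et al.\ (2014). For the component pdfs, Ma et al.\ (2011)
proposed kernel estimators with least squares weights, which can take negative
values. Yu, Li and Qin (2014) obtained proper densities by maximizing the smoothed
likelihood of Eggermont and LaRiccia (1995). For smooth univariate densities
bounded below on a common interval, they proved the $L_1$ rate
$h^{1/2}+n^{-1/2+\vartheta}h^{-1/2}$ for every $\vartheta>0$. They argued that
their estimator has two advantages over least squares: it respects the
constraints on a density, and it makes fuller use of the data. More recently,
Du Roy de Chaumaray et al.\ (2025) obtained rates for smoothed likelihood in
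mixtures of product densities, and Fan et al.\ (2026) obtained minimax rates for
demixing densities with the help of topic models.

The estimation theory for (\ref{model}) cited above assumes rank $M$, and this
leaves two gaps. (1) It excludes every study with fewer mixtures than components,
for example one in which many strains or cell types are assayed in a few pools of
known composition. The usual recourse is then to report bounds (Cross and Manski
2002). (2) It hides what the density constraints are worth, because at rank $M$
a linear inversion already recovers $f$.

In this paper, we remove the rank condition. When the components do not all
overlap, the constraints $f_j\ge0$ and $\int f_j=1$ can replace almost all of the
mixtures, and the estimator of Yu, Li and Qin exploits this with no added penalty
and no knowledge of the supports. We use a common bandwidth $h$ and a bounded,
compactly supported kernel. We say that $f$ has \emph{overlap at most $s$} if at
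almost every $x$ at most $s$ of the values $f_j(x)$ are positive. Our main results
are as follows.
\begin{enumerate}
\item We give a necessary and sufficient condition for $f$ to be identifiable
among all vectors of pdfs. For $M>2s$, the least number of mixtures that
identifies every $f$ with overlap at most $s$ is exactly $2s$. Linear estimators
need $M$ mixtures even when $s=1$.
\item For every design and every $f$, the estimator converges in $L_1$ to the
identified set if $h\to0$ and $nh^d\to\infty$. Hence it is consistent at every
identifiable $f$. For densities with $\beta$-H\"older square roots, $\beta\le1$,
and supports of bounded measure, the rate with a suitable $h$ is
$n^{-\beta/(2\beta+d)}$.
\item For such smooth densities with overlap at most $s$, and for
$Cs^3\log M\le m\le M$, the smallest worst-case squared Hellinger risk achievable
with $m$ mixtures is of order
\[
\min\left[1,\left\{\frac Mn\cdot\frac{\log M}{\log(m/\log M)}\right\}^{2\beta/(2\beta+d)}\right],
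\]
provided that the constant defining the smoothness class is not too small. The
estimator attains this order under a suitable design. So for fixed $s$, about
$\log M$ mixtures cost a factor $\log M$ in sample size, and $M^\epsilon$ mixtures
cost a constant factor.
\end{enumerate}

The closest earlier work concerns the recovery of a single sparse nonnegative
vector. Donoho and Tanner (2005) related this problem to neighborly polytopes.
Bruckstein et al.\ (2008), Khajehnejad et al.\ (2011), and Slawski and Hein (2013)
showed that nonnegativity can replace an $\ell_1$ penalty. Raginsky et al.\ (2011)
analyzed penalized Poisson likelihood under expander designs. Our problem has a
continuum of such vectors $f(x)$. They are tied together by the constraints
$\int f_j=1$, which change the identifiability condition, and by a nonlinear
smoothing operator. Our main device bounds the smoothed likelihood by an integral
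of local Poisson-type likelihoods. These are then controlled by a volume argument
that needs no lower bound on the densities and no entropy calculation.

The paper proceeds as follows. Section \ref{sec-msl} defines the estimator.
Section \ref{sec-id} settles identifiability. Section \ref{sec-asy} gives the
asymptotic properties under an arbitrary design. Section \ref{sec-many} treats a
growing number of components. All proofs are in the Appendices.

\section{Maximum Smoothed Likelihood Estimation}\label{sec-msl}

Let $\CC$ be the set of vectors of $M$ pdfs on $\RR^d$, and let
$f_0=(f_{0,1},\ldots,f_{0,M})^\tau\in\CC$ be the true value. Throughout, $K$ is a
bounded pdf supported on $[-1,1]^d$ and $K_h(x)=h^{-d}K(x/h)$. The smoothed
log-likelihood is
\[
l_n(f)=\sum_{i=1}^n\log\Big\{\sum_{j=1}^M\alpha_{i,j}\cn_hf_j(X_i)\Big\},\qquad
\cn_hf_j(x)=\exp\Big\{\int K_h(u-x)\log f_j(u)\,du\Big\},
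\]
with $0\log0=0$. The estimator $\widehat f$ is any measurable maximizer of $l_n$
over $\CC$. Yu, Li and Qin (2014) give a majorization-minimization algorithm for
this concave problem.

A maximizer exists. Indeed, $l_n(f)$ is the maximum of
$\sum_{i,j}w_{i,j}\log\{\alpha_{i,j}\cn_hf_j(X_i)/w_{i,j}\}$ over the compact set
of row-stochastic arrays $w$ that vanish where $\alpha_{i,j}$ does. For fixed $w$,
the best $f_j$ is proportional to $\sum_iw_{i,j}K_h(\cdot-X_i)$, and the resulting
value is finite and continuous in $w$.

We assume that every component occurs, that is, $\pi=E\balpha$ has positive
entries. Let
\[
V=\{v\in\RR^M:\ \balpha^\tau v=0\ \ \gamma\text{-almost surely}\},
\]
so that the rank is $r=M-\dim V$. Fix an $r\times M$ matrix $A$ with kernel $V$
and columns $a_1,\ldots,a_M$. The vectors of pdfs that give the data the same law
as $f$ form the \emph{identified set}
\[
\II(f)=\{f'\in\CC:\ Af'(x)=Af(x)\text{ for almost every }x\}.
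\]
We call $f$ \emph{identifiable} if $\II(f)=\{f\}$. The competitors $f'$ are
subject to no restriction on smoothness or overlap.

We measure errors in the components by
\[
\|f-g\|_1=\frac1M\sum_{j=1}^M\int|f_j-g_j|,\qquad
H^2(f,g)=\frac1M\sum_{j=1}^M\int\big(\sqrt{f_j}-\sqrt{g_j}\big)^2,
\]
and errors in the mixture by
\[
\rho^2(f,g)=\iint\Big\{\sqrt{\balpha^\tau f(x)}-\sqrt{\balpha^\tau g(x)}\Big\}^2dx\,d\gamma(\balpha).
\]
We write $\dist$ for the distance to a set under $\|\cdot\|_1$. The results on
rates use the following condition, with $0<\beta\le1$ and $L>0$.

\medskip
\noindent\underline{Condition 1}: For every $j$, we have $\Leb\{f_{0,j}>0\}\le L$
and $|\sqrt{f_{0,j}(x)}-\sqrt{f_{0,j}(y)}|\le L|x-y|_\infty^\beta$ for all
$x,y\in\RR^d$.
\medskip

The supports are unknown and need not be connected.

Our examples of designs are built from a nonnegative $m\times M$ matrix $Q$ whose
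columns sum to one. A label $j$ is drawn uniformly, the subject is sent to pool
$\nu$ with probability $Q_{\nu j}$, and only the pool is recorded. Pool $\nu$ has
mixing proportions $Q_{\nu j}/\sum_kQ_{\nu k}$, $j=1,\ldots,M$. We call this the
\emph{design generated by $Q$}. It has at most $m$ mixtures, $\pi_j=1/M$, and
$V=\ker Q$.

\section{Identifiability without the Rank Condition}\label{sec-id}

Let $\Sigma(f)$ be the collection of nonempty sets $S\subset\{1,\ldots,M\}$ such
that $\{j:f_j(x)>0\}=S$ on a set of $x$ of positive measure. We first show that
identifiability depends on $f$ only through this overlap pattern.

\begin{theorem}\label{thm-id}
A vector $f\in\CC$ is identifiable if and only if there is an $\omega\in\RR^M$ such
that, for every $S\in\Sigma(f)$,
\begin{itemize}
\item[(i)] the vectors $a_j$, $j\in S$, are linearly independent;
\item[(ii)] some $y_S\in\RR^r$ satisfies $y_S^\tau a_j=\omega_j$ for $j\in S$ and
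$y_S^\tau a_j<\omega_j$ for $j\notin S$.
\end{itemize}
\end{theorem}

Geometrically, the points $a_j/\pi_j$ lie in an affine space of dimension $r-1$.
The condition says that they can be lifted so that every $S\in\Sigma(f)$ is a
simplicial face of their lower convex hull. It parallels the description of the
vertices of a fiber polytope by Billera and Sturmfels (1992).

If all components are positive on a common set of positive measure, as in Yu, Li
and Qin (2014), then (i) forces $r=M$. With limited overlap, the number of
mixtures required does not depend on $M$.

\begin{theorem}\label{thm-2s}
Let $s\ge1$ and $M>2s$.
\begin{itemize}
\item[(a)] Let $t_1,\ldots,t_M\in(0,1)$ be distinct. Under the design with $2s$
mixtures generated by
\[
Q_{\nu j}=\binom{2s-1}{\nu}t_j^\nu(1-t_j)^{2s-1-\nu},\qquad\nu=0,\ldots,2s-1,
\]
every $f\in\CC$ with overlap at most $s$ is identifiable.
\item[(b)] Under any design of rank at most $2s-1$, there are two different smooth
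vectors in $\CC$, both with overlap at most $s$, that give the data the same law.
\end{itemize}
\end{theorem}

For a single nonnegative $s$-sparse vector, the classical moment curve
construction uses $2s+1$ measurements. Here the constraints $\int f_j=1$ take the
place of the last moment. Theorem \ref{thm-id} also applies to particular overlap
patterns. For $s=2$, four mixtures always suffice, and the case of three has a
simple answer.

\begin{corollary}\label{cor-planar}
Let $f\in\CC$ have overlap at most two, and join $j$ and $k$ by an edge when
$\{j,k\}\in\Sigma(f)$. Some design with at most three mixtures makes $f$
identifiable if and only if this graph is planar.
\end{corollary}

Least squares cannot benefit from these facts. Call an estimator \emph{linear} if
$\widetilde f_j(x)=\sum_{i=1}^nG_{i,j}(x,X_i)$, where the functions $G_{i,j}$ may
depend on $\balpha_1,\ldots,\balpha_n$ and $\sup_y\int|G_{i,j}(x,y)|\,dx<\infty$.
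This covers all weighted kernel estimators whose weights and bandwidths depend only
on the $\balpha_i$'s.

\begin{theorem}\label{thm-lin}
For every design of rank $r$, every $n$ and every linear estimator $\widetilde f$,
there is an $f_0$ whose components are disjointly supported translates of one fixed
smooth pdf, such that $E\|\widetilde f-f_0\|_1\ge1-r/M$.
\end{theorem}

The estimator that is identically zero has risk one. So when $r/M$ is small, no
linear estimator is appreciably better than it in the worst case.

\section{Asymptotic Properties under an Arbitrary Design}\label{sec-asy}

We first bound the error in the mixture. To cover all densities, we compare $f_0$
with a truncated version of itself. A \emph{minorant} is a bounded function
$g=(g_1,\ldots,g_M)^\tau$ with bounded support and $0\le g_j\le f_{0,j}$. Write
$\bar g=K_h*g$ and
\[
b_h(g)=\sum_{j=1}^M\pi_j\int\Big\{(f_{0,j}-g_j)+(g_j\log g_j-\bar g_j\log\bar g_j)
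+\big(\sqrt{g_j}-\sqrt{\bar g_j}\big)^2\Big\}.
\]
Each of the three terms has a nonnegative integral. Let $r_g(u)$ be the rank of
$\gamma$ restricted to $\{\balpha:\balpha^\tau\bar g(u)>0\}$. Thus $r_g(u)\le r$,
and $r_g(u)=0$ when $\bar g(u)=0$. Finally, put $N=nh^d/\|K\|_\infty$.

\begin{theorem}\label{thm-mix}
There is a universal constant $C$ such that, for every design, every $f_0\in\CC$,
every minorant $g$, and all $n$ and $h$,
\[
E\rho^2(\widehat f,f_0)\le C\Big\{b_h(g)+\frac1N\int r_g(u)\,du\Big\}.
\]
\end{theorem}

Next we pass to the components. We show in Lemma \ref{lem-hoff} that the distance
to the identified set is bounded by a constant multiple of the error in the
mixture, even though $A$ need not be invertible. This leads to the following
result.

\begin{theorem}\label{thm-comp}
Fix $M$ and a design $\gamma$ of any rank.
\begin{itemize}
\item[(a)] There is a constant $C_\gamma$ such that, for every $f_0\in\CC$, every
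minorant $g$, and all $n$ and $h$,
\[
E\dist\{\widehat f,\II(f_0)\}\le C_\gamma\Big\{b_h(g)+\frac1N\int r_g(u)\,du\Big\}^{1/2}.
\]
\item[(b)] If $h\to0$ and $nh^d\to\infty$, then
$E\dist\{\widehat f,\II(f_0)\}\to0$ for every $f_0\in\CC$.
\item[(c)] If $h=n^{-1/(2\beta+d)}$, then
$E\dist\{\widehat f,\II(f_0)\}=O(n^{-\beta/(2\beta+d)})$, uniformly over all $f_0$
satisfying Condition 1.
\end{itemize}
\end{theorem}

No estimator can be consistent at two points of one identified set, and by (b),
$\widehat f$ is consistent whenever this obstruction is absent. The rate in (c) is
the usual minimax $L_1$ rate for a density of smoothness $\beta$ that is sampled
directly. Theorems \ref{thm-2s} and \ref{thm-comp} together give the next
statement.

\begin{corollary}\label{cor-2s}
Fix $M>2s$ and use the $2s$ mixtures of Theorem \ref{thm-2s}(a). Let $f_0\in\CC$
have overlap at most $s$. If $h\to0$ and $nh^d\to\infty$, then
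$E\|\widehat f-f_0\|_1\to0$. Under Condition 1 and with $h=n^{-1/(2\beta+d)}$, we
have $E\|\widehat f-f_0\|_1=O(n^{-\beta/(2\beta+d)})$.
\end{corollary}

\begin{remark}
In the setting of Yu, Li and Qin (2014), $d=1$, $r=M$, and $\sqrt{f_{0,j}}$ is
Lipschitz apart from two jumps. Lemma \ref{lem-bias} then gives $b_h(f_0)=O(h)$.
For a common bandwidth, Theorem \ref{thm-comp}(a) thus yields their rate in
expectation and without the factor $n^\vartheta$.
\end{remark}

\section{Minimax Risk with Many Components}\label{sec-many}

The constant $C_\gamma$ can be large when $M$ is large and the mixtures are few. We
now determine the cost of using few mixtures, with constants free of $M$. Let
$\FF_s$ be the set of $f_0\in\CC$ that satisfy Condition 1 and have overlap at
most $s$. Define
\[
R(n,M,m,s)=\inf_\gamma\ \inf_{\widetilde f}\ \sup_{f_0\in\FF_s}EH^2(\widetilde f,f_0),
\qquad\Lambda=\frac{\log M}{\log(m/\log M)},
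\]
where $\gamma$ ranges over all designs with at most $m$ mixtures and
$\widetilde f$ over all nonnegative estimators. From here on, the constants in
$\lesssim$ and $\asymp$ depend only on $\beta$, $L$, $d$ and $K$.

\begin{theorem}\label{thm-minimax}
There are a universal constant $C_0$ and a constant $L_0=L_0(d)$ with the following
property. If $L\ge L_0$, $M\ge3$ and $C_0s^3\log M\le m\le M$, then for all $n$,
\[
R(n,M,m,s)\asymp\min\Big\{1,\Big(\frac{M\Lambda}{n}\Big)^{2\beta/(2\beta+d)}\Big\}.
\]
The upper bound is attained by $\widehat f$ with $h=(M\Lambda/n)^{1/(2\beta+d)}$,
under a design that depends only on $(M,m,s)$.
\end{theorem}

Labelled data form a design with $m=M$, for which $\Lambda\asymp1$. Hence $\Lambda$
is, up to constants, the factor by which the sample size must grow when $M$
labelled samples are replaced by $m$ pools.

\begin{remark}\label{rem-log}
The proof gives two further facts. First, the upper bound (\ref{robust}) holds for
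every $f_0\in\CC$ and every minorant $g$ such that $\bar g$ has overlap at most
$s$. So overlapping tails cost only a multiple of the mass that must be removed
from them. Second, Lemma \ref{lem-fano} applies to every $m$. For $L\ge L_0$ and
large $M$, it gives the lower bound of Theorem \ref{thm-minimax} with $\Lambda$
replaced by $m(e^{-1}M^{1/(8m)}-1)$, whenever this is positive. Therefore an
inflation factor of order $\log M$ is impossible with $m=o(\log M)$ mixtures.
\end{remark}

Last, under the $L_1$ distance, the number of mixtures can be made almost linear
in $s$.

\begin{theorem}\label{thm-exp}
For $1\le s\le M/2$, there is a design with at most $Cs\log(eM/s)$ mixtures, $C$
universal, such that for all $n$ and $h=\{M\log(eM/s)/n\}^{1/(2\beta+d)}$,
\[
\sup_{f_0\in\FF_s}E\|\widehat f-f_0\|_1\lesssim
\Big\{\frac{M\log(eM/s)}{n}\Big\}^{\beta/(2\beta+d)}.
\]
\end{theorem}

We close with the limits of these results. The rates concern $\beta\le1$ and a
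deterministic bandwidth shared by all components. We do not claim that the
logarithm in Theorem \ref{thm-exp} is necessary for every $n$, and we have not
determined the exact order of $R(n,M,m,s)$ for $2s\le m<C_0s^3\log M$.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proof of Theorems \ref{thm-id}--\ref{thm-lin}}

Fix a smooth $\psi\ge0$ supported in $(0,1)^d$ with $\int\psi^2=1$. A \emph{bump}
is a translate of $\psi^2$. Different bumps are always placed in disjoint cubes.

\subsection*{Proof of Theorem \ref{thm-id}}

We start with sufficiency. Let $\theta\ge0$ be supported in some $S\in\Sigma(f)$,
and let $\theta'\ge0$ satisfy $A\theta'=A\theta$. By (ii),
$\omega^\tau\theta'\ge y_S^\tau A\theta'=y_S^\tau A\theta=\omega^\tau\theta$, and
equality forces $\theta'$ to be supported in $S$. With (i), this gives
\begin{equation}
\omega^\tau\theta'>\omega^\tau\theta\quad\text{unless}\quad\theta'=\theta.\label{unique}
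\end{equation}
For $f'\in\II(f)$, this applies to $\theta=f(x)$ and $\theta'=f'(x)$ for almost
every $x$. Since $\int\omega^\tau f'=\sum_j\omega_j=\int\omega^\tau f$, we obtain
$f'=f$.

For necessity, suppose that $f$ is identifiable. Choose $\epsilon>0$ and sets
$E_S$, $S\in\Sigma(f)$, of equal finite positive measure, such that on $E_S$ we
have $f_j\ge\epsilon$ for $j\in S$ and $f_j=0$ for $j\notin S$. If a nonzero
$v\in V$ were supported in $S$, we could add $\delta v$ to $f$ on one half of $E_S$
and subtract it on the other half. For small $\delta>0$, this would give a second
member of $\II(f)$. Hence (i) holds.

Consequently, the polyhedral cone $V_S=\{v\in V:v_j\ge0\text{ for }j\notin S\}$
contains no line. If $v_S\in V_S$ and $\sum_Sv_S=0$, then
$f+\delta\sum_Sv_S1_{E_S}\in\II(f)$ for small $\delta>0$, so every $v_S$ is zero.
It follows that the polyhedral cone $\sum_SV_S$ contains no line either. Therefore
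some $\omega$ satisfies $\omega^\tau v>0$ for all its nonzero members $v$.

For each $S$, the indicator vector $1_S$ is then the unique minimizer of
$\omega^\tau\theta$ subject to $\theta\ge0$ and $A\theta=A1_S$. By the strict
complementarity theorem (Goldman and Tucker 1956), a solvable linear program has an
optimal primal--dual pair $(\theta,y)$ such that, for every $j$, exactly one of
$\theta_j\ge0$ and $\omega_j-y^\tau a_j\ge0$ is positive. This is (ii).\epf

\subsection*{Proof of Theorem \ref{thm-2s}}

(a) Take $A=Q$. The vectors $(y^\tau a_j)_{j\le M}$ are exactly the values at
$t_1,\ldots,t_M$ of the polynomials of degree at most $2s-1$. In particular, any
$s$ columns are independent. Put $\omega_j=t_j^{2s}$. For $|S|\le s$, the polynomial
\[
t^{2(s-|S|)}\prod_{k\in S}(t-t_k)^2
\]
is monic of degree $2s$. Its value at $t_j$ therefore equals
$\omega_j-y_S^\tau a_j$ for some $y_S$. This value is zero for $j\in S$ and
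positive otherwise, so Theorem \ref{thm-id} applies.

(b) Since $\pi$ is orthogonal to $V$, some $y$ satisfies $y^\tau a_j=\pi_j$ for all
$j$. So the points $a_j/\pi_j$ lie in an affine space of dimension $r-1\le2s-2$. By
the van Kampen--Flores theorem (Matou\v sek 2003, Section 5.1), among any $2s+1$
points of $\RR^{2s-2}$ there are two disjoint groups, of at most $s$ points each,
whose convex hulls meet. Hence there are nonzero $\theta,\theta'\in[0,1]^M$, with
disjoint supports of size at most $s$, such that $A\theta=A\theta'$. With bumps
$\phi,\phi',\phi_1,\ldots,\phi_M$, set
\[
f_j=\theta_j\phi+\theta_j'\phi'+(1-\theta_j-\theta_j')\phi_j .
\]
Exchanging $\phi$ and $\phi'$ changes $f$ but not $Af$.\epf

\subsection*{Proof of Corollary \ref{cor-planar}}

Suppose that $f$ is identifiable and $r\le3$. By (\ref{unique}), $A$ is injective on
the set of nonnegative vectors that are supported in some member of $\Sigma(f)$.
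So the points $a_j/\pi_j$ and the segments corresponding to edges form a drawing of
the graph in a plane, without crossings.

Conversely, let the graph be planar. For $M\le3$, labelled data will do. For
$M\ge4$, extend the graph to a maximal planar graph, which is 3-connected. By
Steinitz's theorem (Ziegler 1995, Chapter 4), it is the graph of a convex polytope
in $\RR^3$. Append a coordinate $1$ to its vertices to get
$v_1,\ldots,v_M\in\RR^4$. For each facet $F$, let $\lambda_F$ be a linear functional
that vanishes at the $v_j$ in $F$ and is positive at the others. For
$S\in\Sigma(f)$, put $\lambda_S=\sum_{F\supset S}\lambda_F$. Then
$\lambda_S(v_j)\ge0$, with equality exactly for $j\in S$.

Take $z$ just outside the cone generated by the $v_j$, close to the centroid of one
facet. Each $S$ lies in some other facet, so $\lambda_S(z)>0$, and we rescale so
that $\lambda_S(z)=1$. Let $a_j$ be the image of $v_j$ in $\RR^4/\RR z$. Let
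$\omega_j=\lambda(v_j)$, where $\lambda$ is any linear functional with
$\lambda(z)=1$. Then $y_S=\lambda-\lambda_S$ vanishes at $z$ and satisfies (ii).
Condition (i) holds because $z$ is not in the span of the independent vectors $v_j$,
$j\in S$.

The line $\RR z$ meets the cone only at zero, so the $a_j$ lie in an open
half-space. Choose three independent linear functionals that are positive at every
$a_j$. Their values, normalized to sum to one over $j$, are the required three
mixtures.\epf

\subsection*{Proof of Theorem \ref{thm-lin}}

Let $B(f)=E\|E_f(\widetilde f\mid\balpha_1,\ldots,\balpha_n)-f\|_1$. By Jensen's
inequality, $B(f)$ is at most the risk at $f$. The conditional mean is linear in
$f$, so $B$ is convex.

An extreme point $v$ of $V\cap[-1,1]^M$ has at least $M-r$ coordinates equal to
$\pm1$. With bumps $\phi_1,\ldots,\phi_{2M}$, put
\[
f_j^\pm=\sum_{k=1}^{2M}\frac{1\pm(-1)^kv_j}{2M}\,\phi_k .
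\]
These two vectors give the data the same law. Hence one of them has
\[
B(f^\pm)\ge\tfrac12\|f^+-f^-\|_1=\frac1M\sum_j|v_j|\ge1-r/M.
\]
The coefficient matrices have row sums equal to one and column sums at most one,
so they can be completed to doubly stochastic matrices. By Birkhoff's theorem,
$f^\pm$ are convex combinations of vectors
$(\phi_{\sigma(1)},\ldots,\phi_{\sigma(M)})$ with $\sigma$ injective. By convexity,
$B\ge1-r/M$ at one of these vectors.\epf

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B: Proof of Theorems \ref{thm-mix} and \ref{thm-comp}}

\subsection*{Preliminary preparation}

Fix a minorant $g$. Given the data, draw independent Bernoulli variables $\xi_i$
with success probabilities $\balpha_i^\tau g(X_i)/\balpha_i^\tau f_0(X_i)$. They are
used only in the proof. For $u\in\RR^d$, let
\[
W_i(u)=\xi_iK\{(u-X_i)/h\}/\|K\|_\infty\in[0,1].
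\]
For every nonnegative function $G$, we have
\begin{equation}
nE\{W_i(u)G(\balpha_i)\}=N\int G(\balpha)\,\balpha^\tau\bar g(u)\,d\gamma(\balpha).\label{mean}
\end{equation}
For $\theta\in[0,\infty)^M$, define
\begin{align*}
Z_u(\theta)&=\frac1N\sum_{i=1}^nW_i(u)\log\frac{\balpha_i^\tau\theta}{\balpha_i^\tau\bar g(u)}
-\pi^\tau\{\theta-\bar g(u)\},\\
D_u(\theta)&=\int\Big\{\sqrt{\balpha^\tau\theta}-\sqrt{\balpha^\tau\bar g(u)}\Big\}^2d\gamma(\balpha).
\end{align*}
Terms with $W_i(u)=0$ are omitted. By (\ref{mean}), the remaining denominators are
almost surely positive.

The first lemma shows that $\widehat f$ nearly matches $\bar g$ in the integral of
these local likelihoods.

\begin{lemma}\label{lem-local}
We have $\int Z_u\{\widehat f(u)\}\,du\ge-Y$ for an integrable random variable $Y$
with $EY\le2b_h(g)$.
\end{lemma}

\pf The operator $\cn_h$ is a geometric mean. It is therefore monotone, positively
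homogeneous and concave (see Eggermont 1999), and hence superadditive. Put
\[
\widehat p_i=\sum_j\alpha_{i,j}\cn_h\widehat f_j(X_i)>0,\qquad
\widetilde p_i=\sum_j\alpha_{i,j}\cn_h\bar g_j(X_i).
\]
Since $\bar g\le K_h*f_0\in\CC$, we have for $0<t<1$
\[
\sum_i\log\widehat p_i\ge l_n\{(1-t)\widehat f+tK_h*f_0\}
\ge\sum_i\log\{(1-t)\widehat p_i+t\widetilde p_i\}.
\]
Differentiating at $t=0$ gives $\sum_i\widetilde p_i/\widehat p_i\le n$. Because
$\log x\le x-1$, it follows that
\begin{equation}
\sum_i\xi_i\log(\widetilde p_i/\widehat p_i)\le n-\sum_i\xi_i.\label{foc}
\end{equation}
Superadditivity also gives
\begin{equation}
\log\widehat p_i\le\int K_h(u-X_i)\log\{\balpha_i^\tau\widehat f(u)\}\,du.\label{super}
\end{equation}
Let $\eta=\sum_j\pi_j\int(f_{0,j}-g_j)$. Then $E\xi_i=1-\eta$ and
$\int\pi^\tau(\widehat f-\bar g)=\eta$. By (\ref{foc}) and (\ref{super}), the first
claim holds with
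\[
Y=\eta+\frac1n\sum_i(1-\xi_i)+\frac1n\sum_i\xi_i
\Big[\int K_h(u-X_i)\log\{\balpha_i^\tau\bar g(u)\}\,du-\log\widetilde p_i\Big].
\]
The expectation of the last average is
\[
\iint\balpha^\tau\bar g\,\log(\balpha^\tau\bar g)\,dx\,d\gamma
-\iint\balpha^\tau g\,\log(\balpha^\tau\cn_h\bar g)\,dx\,d\gamma.
\]
By Jensen's inequality, the first integral does not decrease when $\bar g$ is
replaced by $g$. The log-sum inequality then bounds the difference by
\[
\sum_j\pi_j\int g_j\log\frac{g_j}{\cn_h\bar g_j}
=\sum_j\pi_j\int(g_j\log g_j-\bar g_j\log\bar g_j).
\]
All these integrals are finite because $g$ is bounded with bounded support. Hence
$EY\le2b_h(g)$.\epf

The second lemma controls each local likelihood. Its proof adapts the
shrinking-volume argument that Blum and Kalai (1999) used for universal portfolios.

\begin{lemma}\label{lem-vol}
Fix $u$ and a set $J\supset\{j:\bar g_j(u)>0\}$. Then
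\[
E\sup_\theta\{Z_u(\theta)+D_u(\theta)/32\}\le20\min\{r_g(u),|J|\}/N,
\]
where the supremum is over all $\theta\ge0$ supported in $J$.
\end{lemma}

\pf Write $p(\balpha)=\balpha^\tau\bar g(u)$ and $q(\balpha)=\balpha^\tau\theta$, and
regard $Z_u$ and $D_u$ as functions $Z(q)$ and $D(q)$. The set $\{p=0\}$ contributes
$-(31/32)\int_{p=0}q\,d\gamma\le0$ to $Z+D/32$, so we may restrict $\gamma$ to
$\{p>0\}$. The functions $q$ then form a convex cone $\QQ\ni p$ of dimension
$k\le\min\{r_g(u),|J|\}$. The case $k=0$ is trivial. Otherwise, equip the span of
$\QQ$ with Lebesgue measure. Note that $Z$ is concave, $D$ is convex, and
$Z(p)=D(p)=0$.

Since $x^w\le1+w(x-1)$ for $0\le w\le1$, (\ref{mean}) gives
\[
Ee^{NZ(q)/2}\le\exp\Big\{N\int(\sqrt{pq}-p)\,d\gamma-\frac N2\int(q-p)\,d\gamma\Big\}
=e^{-ND(q)/2}.
\]
The set $B=\{v\in\QQ:D(v)\le k/N\}$ has finite positive volume. By convexity,
$\vol\{D\le tk/N\}\le t^k\vol B$ for $t\ge1$. So the integral
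$I=\int_\QQ\exp\{NZ(q)/2+ND(q)/4\}\,dq$ satisfies
\begin{equation}
EI\le\vol B\sum_{l\ge0}(l+1)^ke^{-lk/4}
\le\vol B\Big\{\sum_{l\ge0}(l+1)e^{-l/4}\Big\}^k\le21^k\vol B.\label{EI}
\end{equation}

For $q\in\QQ$ and $v\in B$, let $v'=(p+v)/2$ and $q_v=(q+v')/2$. Then
$Z(q_v)\ge\{Z(q)+Z(v')\}/2$. Moreover,
\[
-EZ(v')=\int\Big(p\log\frac p{v'}-p+v'\Big)d\gamma
\le\int\frac{(p-v)^2}{2(p+v)}\,d\gamma\le D(v)\le\frac kN.
\]
The elementary bound $|\sqrt q-\sqrt p|\le4|\sqrt{(p+q)/2}-\sqrt p|$ gives
\begin{equation}
D\{(p+q)/2\}\ge D(q)/16.\label{mid}
\end{equation}
By joint convexity, the squared Hellinger distance between $q_v$ and $(p+q)/2$ is at
most $D(v)/4$. Hence $D(q_v)\ge D(q)/32-k/N$.

Now restrict the integral $I$ to $\{q_v:v\in B\}$, which has volume $4^{-k}\vol B$.
Jensen's inequality yields, simultaneously for all $q\in\QQ$,
\[
\log I\ge\log(4^{-k}\vol B)+\frac N4\Big\{Z(q)+\frac{D(q)}{32}\Big\}
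+\frac N{4\vol B}\int_BZ(v')\,dv-\frac k4 .
\]
Take the supremum over $q$ and then expectations. By (\ref{EI}),
\[
\frac N4E\sup_q\{Z(q)+D(q)/32\}\le k\log84+k/2\le5k.
\]
This proves the lemma.\epf

\subsection*{Proof of Theorem \ref{thm-mix}}

Apply Lemma \ref{lem-vol} with $J=\{1,\ldots,M\}$, evaluate at
$\theta=\widehat f(u)$, and integrate over $u$. Since
$\int D_u\{\widehat f(u)\}du=\rho^2(\widehat f,\bar g)$, Lemma \ref{lem-local} gives
\[
E\rho^2(\widehat f,\bar g)/32\le2b_h(g)+\frac{20}N\int r_g(u)\,du.
\]
By joint convexity,
\begin{equation}
\rho^2(\bar g,f_0)\le\sum_j\pi_j\int\big(\sqrt{\bar g_j}-\sqrt{f_{0,j}}\big)^2\le2b_h(g),\label{approx}
\end{equation}
where we used $(\sqrt{f_{0,j}}-\sqrt{g_j})^2\le f_{0,j}-g_j$. The triangle inequality
completes the proof.\epf

\subsection*{Proof of Theorem \ref{thm-comp}}

We need two more lemmas. The first is an error bound of the type introduced by
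Hoffman (1952), for a continuum of linear systems linked by integral constraints.
Its two-level decomposition resembles that of Santos and Sturmfels (2003).

\begin{lemma}\label{lem-hoff}
There is a constant $C_\gamma'$ such that
$\dist\{f',\II(f)\}\le C_\gamma'\rho(f',f)$ for all $f,f'\in\CC$.
\end{lemma}

\pf Write $z\sqsubseteq v$ if each $z_j$ lies between $0$ and $v_j$, and write
$|\cdot|$ for the $\ell_1$ norm. We use the following fact twice.
\begin{itemize}
\item[(P)] For every matrix $G$ there is a constant $C_G$ such that every $v$ has a
$v'\sqsubseteq v$ with $Gv'=Gv$ and $|v'|\le C_G|Gv|$.
\end{itemize}
To see this, let $v'$ be the unique point of least Euclidean norm in
$\{z\sqsubseteq v:Gz=Gv\}$; it is a Borel function of $v$. Consider the closed cone
of vectors $z$ such that $\delta z\sqsubseteq v'$ for some $\delta>0$. It contains no
nonzero $z$ with $Gz=0$, since $v'-\delta z$ would have smaller norm. By
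compactness, $|z|\le C|Gz|$ on this cone. The cone depends only on the sign pattern
of $v'$, and there are finitely many patterns. This proves (P).

Let $v(x)=f(x)-f'(x)$. By (P) with $G=A$, we can write $v=v'+z$, where
$v'\sqsubseteq v$, $|v'|\le C_A|Av|$ and $z(x)\in V$. The intersection of $V$ with
each closed orthant is a finitely generated cone. Let $e_1,\ldots,e_k$ list nonzero
generators of all these cones. By Carath\'eodory's theorem, we can write
$z(x)=\sum_lt_l(x)e_l$ with measurable $t_l\ge0$, using at each $x$ only generators
from one orthant. The $t_l$ are integrable because $|\cdot|$ is additive on an
orthant.

Put $T_l=\int t_l$. Since $\int v=0$, we have $\sum_lT_le_l=-\int v'$. By (P) with
$G=(e_1,\ldots,e_k)$, there are numbers $0\le T_l'\le T_l$ such that
\[
\sum_lT_l'e_l=-\int v',\qquad\sum_lT_l'\le C_G\int|v'|.
\]
Define $w=v'+\sum_l(T_l'/T_l)t_le_l$, with $0/0=0$. Then $w\sqsubseteq v$, $Aw=Av$ and
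$\int w=0$. So $f'+w$ lies coordinatewise between $f'$ and $f$, and it belongs to
$\II(f)$. With constants depending only on $\gamma$,
\[
\int|w|\le C_1\int|Av|\le C_2\iint|\balpha^\tau v(x)|\,dx\,d\gamma\le2C_2\,\rho(f',f).
\]
The second step is the equivalence of norms on $\RR^M/V$, and the third is the
Cauchy--Schwarz inequality.\epf

\begin{lemma}\label{lem-bias}
Let $o_j(u)$ be the oscillation of $\sqrt{g_j}$ on $u+[-h,h]^d$. Then
\[
b_h(g)\le\sum_j\pi_j\int\{(f_{0,j}-g_j)+10\,o_j^2\}.
\]
Under Condition 1, there is a minorant with $b_h(g)\le91L^3h^{2\beta}$ and
$\{\bar g_j>0\}\subset\{f_{0,j}>0\}$ for all $j$.
\end{lemma}

\pf Fix $j$ and $u$, and write $o=o_j(u)$. Let $G=\sqrt{g_j(U)}$, where $U$ has
density $K_h(u-\cdot)$, and let $a^2=EG^2=\bar g_j(u)$. Then $|G-a|\le o$ and
$|\sqrt{g_j(u)}-a|\le o$. The entropy term in $b_h(g)$ is the integral over $u$ of
$E\{G^2\log(G^2/a^2)\}$, which is zero when $a=0$. Let $a>0$. If $o\le a$, this
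expectation is at most $E(G^2-a^2)^2/a^2\le9o^2$. If $o>a$, then $G\le2o$, and it is
at most $a^2\log(4o^2/a^2)\le4o^2$. This proves the first claim.

Under Condition 1, take $g_j=f_{0,j}1\{\sqrt{f_{0,j}}>Lh^\beta\}$. This is a
minorant, because a uniformly continuous, square integrable function vanishes at
infinity. If $f_{0,j}(u)=0$, then $g_j$ vanishes on $u+[-h,h]^d$. On
$\{f_{0,j}>0\}$, which has measure at most $L$, we have
$f_{0,j}-g_j\le L^2h^{2\beta}$ and $o_j\le3Lh^\beta$.\epf

We now prove the theorem. Part (a) follows from Theorem \ref{thm-mix} and Lemma
\ref{lem-hoff}.

For (b), take $g_j(x)=\min\{f_{0,j}(x),k\}1\{|x|_\infty\le k\}$. As $h\to0$, we have
$\bar g_j\to g_j$ in $L_1$, and these functions are uniformly bounded and supported
in a common bounded set. Hence $b_h(g)\to\sum_j\pi_j\int(f_{0,j}-g_j)$. Also
$N^{-1}\int r_g\le r(2k+2h)^d/N\to0$. Apply (a) and let $k\to\infty$.

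For (c), use the minorant in Lemma \ref{lem-bias}, for which $\int r_g\le rML$.\epf

\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}
\section*{Appendix C: Proof of Theorems \ref{thm-minimax} and \ref{thm-exp}}

\subsection*{Proof of Theorem \ref{thm-minimax}: the upper bound}

The proof has three steps.

In \emph{Step 1}, we construct the design, which is a superimposed code in the sense
of Kautz and Singleton (1964). Let
\[
w=\Big\lfloor\Big(\frac m{9s^2\log M}\Big)^{1/3}\Big\rfloor,\qquad
\ell=\Big\lceil\frac{2\log M}{\log w}\Big\rceil,\qquad T=sw\ell.
\]
The assumption on $m$ gives $m/(s^2\log M)\ge C_0^{2/3}(m/\log M)^{1/3}$. So for large
$C_0$, we have $w\ge119$ and $\log w\ge\frac19\log(m/\log M)$. As $\Lambda\ge1$, it
follows that $\ell\lesssim\Lambda$.

Draw $M$ independent uniform words of length $T$ from an alphabet of size $3sw^2$.
Two given words agree in at least $\ell$ positions with probability at most
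\[
\binom T\ell(3sw^2)^{-\ell}\le\Big(\frac{e}{3w}\Big)^\ell\le M^{-2}.
\]
So we can fix $M$ words of which any two agree in fewer than $\ell$ positions.
Create one pool for each pair of a position and a letter. Let $Q_{\nu j}=1/T$ if the
$j$th word has that letter in that position, and $Q_{\nu j}=0$ otherwise. There are
$3s^2w^3\ell\le9s^2w^3\log M\le m$ pools. Each component enters $T$ pools, and
\begin{equation}
\text{any $s$ other components together enter at most $T/w$ of these pools.}\label{cover}
\end{equation}
We use the design generated by $Q$.

In \emph{Step 2}, we sharpen Lemma \ref{lem-vol} for this design. Each component
present at $u$ will be charged of order $\ell$ dimensions, although it enters $T$
pools.

\begin{lemma}\label{lem-code}
Suppose that $S=\{j:\bar g_j(u)>0\}$ has at most $s$ elements. Then
\[
E\sup_{\theta\ge0}\Big[Z_u(\theta)+\frac1{512M}\sum_{j=1}^M
\Big\{\sqrt{\theta_j}-\sqrt{\bar g_j(u)}\Big\}^2\Big]\lesssim\frac{\ell|S|}N.
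\]
\end{lemma}

\pf Put $p=Q\bar g(u)/M$ and $q=Q\theta/M$. Let $y_\nu$ be $N^{-1}$ times the sum of
$W_i(u)$ over the observations in pool $\nu$. Then $Ey_\nu=p_\nu$, and $Z_u$ and
$D_u$ become
\[
Z(q)=\sum_\nu y_\nu\log\frac{q_\nu}{p_\nu}-\sum_\nu(q_\nu-p_\nu),\qquad
D(q)=\sum_\nu(\sqrt{q_\nu}-\sqrt{p_\nu})^2.
\]
Sums involving $y_\nu$ run over the at most $T|S|$ pools with $p_\nu>0$. The case
$S=\emptyset$ is trivial, so assume $|S|\ge1$.

Write $q=q'+q''$, where $q'$ comes from the coordinates of $\theta$ in $S$ and $q''$
from the others. Let $\mu=\sum_\nu q_\nu''=\sum_{k\notin S}\theta_k/M$. By
(\ref{cover}), each $j\in S$ has at least $T/2$ pools that no other member of $S$
enters. Hence
\begin{equation}
\frac1M\sum_j\Big\{\sqrt{\theta_j}-\sqrt{\bar g_j(u)}\Big\}^2\le2D(q')+\mu.\label{loss}
\end{equation}
Let $R_0$ be the supremum in Lemma \ref{lem-vol} with $J=S$, so that
$ER_0\le20|S|/N$. By concavity and (\ref{mid}),
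\begin{align}
Z(q)\le2Z\Big(\frac{p+q}2\Big)
&\le2Z\Big(\frac{p+q'}2\Big)+2\sum_\nu y_\nu\log\Big(1+\frac{q_\nu''}{p_\nu}\Big)-\mu\nonumber\\
&\le2R_0-\frac{D(q')}{256}+2\sum_\nu y_\nu\log\Big(1+\frac{q_\nu''}{p_\nu}\Big)-\mu.\label{split}
\end{align}

For $t\ge1$, put $\delta=t/(NT)$ and
\[
U_t=\sum_\nu y_\nu\log\Big(1+\frac\delta{p_\nu}\Big),\qquad
\zeta_k(t)=\sum_\nu\frac{y_\nu Q_{\nu k}}{p_\nu+\delta},\quad k\notin S.
\]
Since $\log(1+q_\nu''/p_\nu)\le\log(1+\delta/p_\nu)+q_\nu''/(p_\nu+\delta)$, the sum in
(\ref{split}) is at most $U_t+\mu\max_k\zeta_k(t)$. Thus, on the event
$\max_k\zeta_k(t)\le1/4$, we have for all $\theta$
\begin{equation}
Z(q)+\{2D(q')+\mu\}/512\le2R_0+2U_t.\label{good}
\end{equation}

The variable $t\zeta_k(t)$ is a sum of $n$ independent terms with values in $[0,1]$.
By (\ref{cover}), its mean is at most $t/w$. Since $w\ge(4e)^2$, Chernoff's bound
gives
\[
P\{\zeta_k(t)>1/4\}\le(4e/w)^{t/4}\le w^{-t/8}.
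\]
Let $t_l=2^{l+3}\ell$, and let $\widehat l$ be the first $l\ge0$ with
$\max_k\zeta_k(t_l)\le1/4$. Because $w^\ell\ge M^2$,
\[
P(\widehat l>l)\le M^{1-2^{l+1}}\le2^{-2^l}.
\]
Next, $EU_t\le\delta T|S|=t|S|/N$. Using $\log^2(1+x)\le x$, we also get
\[
\operatorname{var}(U_t)\le\frac1N\sum_{\nu:\,p_\nu>0}p_\nu\log^2(1+\delta/p_\nu)\le t|S|/N^2.
\]
So $EU_t^2\le2(t|S|/N)^2$. By the Cauchy--Schwarz inequality,
\[
EU_{t_{\widehat l}}\le\sum_{l\ge0}P(\widehat l=l)^{1/2}\sqrt2\,t_l|S|/N\lesssim\ell|S|/N.
\]
The lemma follows from (\ref{loss}) and from (\ref{good}) with
$t=t_{\widehat l}$.\epf

In \emph{Step 3}, we integrate Lemma \ref{lem-code} over $u$ and use Lemma
\ref{lem-local} and (\ref{approx}), recalling that $\pi_j=1/M$. For every
$f_0\in\CC$ and every minorant such that $\bar g$ has overlap at most $s$, this gives
\begin{equation}
EH^2(\widehat f,f_0)\lesssim b_h(g)+\frac\Lambda{nh^d}\sum_{j=1}^M\Leb\{\bar g_j>0\}.\label{robust}
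\end{equation}
For $f_0\in\FF_s$, the minorant in Lemma \ref{lem-bias} qualifies, and the right side
is $\lesssim h^{2\beta}+M\Lambda/(nh^d)$. Insert the stated bandwidth, and note that
$H^2(\widehat f,f_0)\le2$.\epf

\subsection*{Proof of Theorem \ref{thm-minimax}: the lower bound}

Let $\kappa(x)=\log(1+x)+x\log(1+1/x)$. This is the largest entropy of a nonnegative
integer-valued variable with mean $x$. It is increasing and concave, and
\begin{equation}
\kappa(x)\le x\log\{e(1+1/x)\},\qquad\kappa(x)\le\log\{e(1+x)\}.\label{kappa}
\end{equation}
Choose $L_0\ge2$ to be a $\beta$-H\"older constant of $\psi$ for all $\beta\le1$.

\begin{lemma}\label{lem-fano}
Let $L\ge L_0$, let $M$ exceed a universal constant, and let $t>0$ satisfy
$m\kappa(t/m)\le(\log M)/8$. Then, for all $n$ and $s\ge1$,
\[
R(n,M,m,s)\gtrsim\min\{1,(Mt/n)^{2\beta/(2\beta+d)}\}.
\]
\end{lemma}

\pf Fix a design with at most $m$ mixtures. Choose a set $J$ of
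$M'=\lceil M/2\rceil$ components with $\pi_j\le2/M$. Put
\[
k=\big\lceil\{n/(Mt)\}^{d/(2\beta+d)}\big\rceil,\qquad a=\tfrac12k^{-(2\beta+d)/d},
\]
so that $ka\le1/2$ and $2na/M\le t$.

Take $k$ groups of $M'$ cubes of side $k^{-1/d}$, all disjoint. In each group, assign
the cubes to the members of $J$ by a uniformly random bijection, independently over
groups. Let $O_c$ denote the owner of cube $c$, and let $O=(O_c)$. If $c$ has lower
corner $x_c$, its owner has density $ak\,\psi^2\{k^{1/d}(x-x_c)\}$ there, which has
mass $a$. Each component places its remaining mass on a fixed bump of its own, away
from the cubes. Each resulting density has support of measure at most two. Its square
root is a maximum of functions with H\"older constant at most $L_0$. The overlap is
one, so this random $f_0$ belongs to $\FF_s$.

Let $N_{c,\nu}$ count the observations that fall in cube $c$ and come from mixture
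$\nu$. The likelihood depends on $O$ only through these counts. For each $c$, we have
$\sum_\nu EN_{c,\nu}\le2na/M\le t$. The mutual information between $O$ and the data is
at most the sum of the entropies of the counts, and hence at most
\[
kM'm\,\kappa(t/m)\le kM'(\log M)/8.
\]
The entropy of $O$ is $k\log(M'!)\ge kM'\log(M'/e)$. Consider any guesses of the
$O_c$ with values in $J$, and let $\epsilon$ be their average error probability.
Applying Fano's inequality to each cube gives
\[
\log2+\epsilon\log M'\ge\log(M'/e)-(\log M)/8.
\]
So $\epsilon\ge1/2$ for large $M$.

Given an estimator $\widetilde f$, guess for each $c$ the index $j\in J$ that
maximizes $\int_c\widetilde f_j$. Suppose that the guess is wrong, and let
$z=\int_c\widetilde f_{O_c}$. The guessed component has true density zero on $c$ and
estimated mass at least $z$ there. Therefore
\[
\sum_j\int_c\Big(\sqrt{\widetilde f_j}-\sqrt{f_{0,j}}\Big)^2\ge(\sqrt a-\sqrt z)^2+z\ge a/2.
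\]
The Bayes risk is thus at least $kM'a/(4M)\ge k^{-2\beta/d}/16$, which proves the
lemma.\epf

To finish, put $y=m/\log M\ge e$ and $t=c_0\Lambda$ with $0<c_0<1$. By the first
bound in (\ref{kappa}),
\[
m\kappa(t/m)\le c_0\frac{\log M}{\log y}\log\Big\{e\Big(1+\frac{y\log y}{c_0}\Big)\Big\}
\le c_0\{2+\log(2e/c_0)\}\log M.
\]
This is at most $(\log M)/8$ for a small universal $c_0$. Since $M\ge C_0$, Lemma
\ref{lem-fano} applies and gives the lower bound. The second bound in (\ref{kappa})
gives the lower bound stated in Remark \ref{rem-log}.\epf

\subsection*{Proof of Theorem \ref{thm-exp}}

We use two known facts about lossless expanders (Berinde et al.\ 2008; Foucart and
Rauhut 2013, Chapter 13). First, there is a bipartite graph with $M$ left vertices of
common degree $T\le C\log(eM/s)$ and at most $Cs\log(eM/s)$ right vertices, in which
every set $J$ of at most $2s$ left vertices has at least $\frac78T|J|$ neighbours.
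Second, if $Q$ is the adjacency matrix of such a graph divided by $T$, then in the
$\ell_1$ norm
\[
|v_S|\le\tfrac12|v_{S^c}|+2|Qv|\qquad\text{for all }v\in\RR^M\text{ and }|S|\le s.
\]

Use the design generated by $Q$. Take $v=\widehat f(x)-f_0(x)$, and let $S$ be the
support of $f_0(x)$. Then $v_{S^c}\ge0$. As the columns of $Q$ sum to one, we have
$|v_{S^c}|\le|Qv|+|v_S|$. The two inequalities give $|v_S|\le5|Qv|$ and
$|v|\le11|Qv|$. Integrating over $x$,
\[
\|\widehat f-f_0\|_1\le11\iint|\balpha^\tau(\widehat f-f_0)|\,dx\,d\gamma\le22\,\rho(\widehat f,f_0).
\]
For the minorant in Lemma \ref{lem-bias}, we have
$r_g(u)\le T\,\#\{j:f_{0,j}(u)>0\}$, and so $\int r_g\le TML$. Theorem \ref{thm-mix}
now gives $E\rho^2(\widehat f,f_0)\lesssim h^{2\beta}+MT/(nh^d)$, and the stated
bandwidth completes the proof.\epf

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

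Berinde, R., Gilbert, A., Indyk, P., Karloff, H. and Strauss, M. (2008). Combining
geometry and combinatorics: a unified approach to sparse signal recovery.
\emph{Proc.\ 46th Allerton Conference}, 798--805.

Billera, L. J. and Sturmfels, B. (1992). Fiber polytopes. \emph{Ann.\ of Math.} 135,
527--549.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction
costs. \emph{Machine Learning} 35, 193--205.

Bruckstein, A. M., Elad, M. and Zibulevsky, M. (2008). On the uniqueness of
nonnegative sparse solutions to underdetermined systems of equations.
\emph{IEEE Trans.\ Inform.\ Theory} 54, 4813--4820.

Cross, P. J. and Manski, C. F. (2002). Regressions, short and long.
\emph{Econometrica} 70, 357--368.

Donoho, D. L. and Tanner, J. (2005). Sparse nonnegative solution of underdetermined
linear equations by linear programming. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA} 102,
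9446--9451.

Du Roy de Chaumaray, M., Levine, M. and Marbac, M. (2025). Rates of convergence of
maximum smoothed log-likelihood estimators for semi-parametric multivariate mixtures.
arXiv:2511.04226.

Eggermont, P. P. B. (1999). Nonlinear smoothing and the EM algorithm for positive
integral equations of the first kind. \emph{Appl.\ Math.\ Optim.} 39, 75--91.

Eggermont, P. P. B. and LaRiccia, V. N. (1995). Maximum smoothed likelihood density
estimation for inverse problems. \emph{Ann.\ Statist.} 23, 199--220.

Fan, J., Ke, Z. T. and Shi, Z. (2026). Optimal demixing of nonparametric densities.
arXiv:2603.27457.

Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive
Sensing}. Birkh\"auser.

Goldman, A. J. and Tucker, A. W. (1956). Theory of linear programming. In
\emph{Linear Inequalities and Related Systems}, 53--97. Princeton University Press.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities.
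\emph{J.\ Res.\ Nat.\ Bur.\ Standards} 49, 263--265.

Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes.
\emph{IEEE Trans.\ Inform.\ Theory} 10, 363--377.

Khajehnejad, M. A., Dimakis, A. G., Xu, W. and Hassibi, B. (2011). Sparse recovery of
nonnegative signals with minimal expansion. \emph{IEEE Trans.\ Signal Process.} 59,
196--208.

Ma, Y., Hart, J. D. and Carroll, R. J. (2011). Density estimation in several
populations with uncertain population membership. \emph{J.\ Amer.\ Statist.\ Assoc.}
106, 1180--1192.

Ma, Y. and Wang, Y. (2012). Efficient distribution estimation for data with
unobserved sub-population identifiers. \emph{Electron.\ J.\ Stat.} 6, 710--737.

Maiboroda, R. and Sugakova, O. (2012). Statistics of mixtures with varying
concentrations with application to DNA microarray data analysis.
\emph{J.\ Nonparametr.\ Stat.} 24, 201--215.

Matou\v sek, J. (2003). \emph{Using the Borsuk--Ulam Theorem}. Springer.

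Qin, J., Garcia, T. P., Ma, Y., Tang, M.-X., Marder, K. and Wang, Y. (2014).
Combining isotonic regression and EM algorithm to predict genetic risk under
monotonicity constraint. \emph{Ann.\ Appl.\ Stat.} 8, 1182--1208.

Raginsky, M., Jafarpour, S., Harmany, Z. T., Marcia, R. F., Willett, R. M. and
Calderbank, R. (2011). Performance bounds for expander-based compressed sensing in
Poisson noise. \emph{IEEE Trans.\ Signal Process.} 59, 4139--4153.

Santos, F. and Sturmfels, B. (2003). Higher Lawrence configurations.
\emph{J.\ Combin.\ Theory Ser.\ A} 103, 151--164.

Slawski, M. and Hein, M. (2013). Non-negative least squares for high-dimensional
linear models: consistency and sparse recovery without regularization.
\emph{Electron.\ J.\ Stat.} 7, 3004--3056.

Yu, T., Li, P. and Qin, J. (2014). Maximum smoothed likelihood component density
estimation in mixture models with known mixing proportions. arXiv:1407.3152.

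Ziegler, G. M. (1995). \emph{Lectures on Polytopes}. Springer.

\endgroup
\end{document}
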